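# FedSEAT: The Optimal Price of Prototype Consensus in Federated Unsupervised Learning under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based federated unsupervised learning asks two things of every client. Its $K$ prototypes should represent equal shares of its features, which prevents collapse. Prototype $k$ should also mean the same thing on different clients, which prevents semantic misalignment. We determine how far these demands are compatible. The *price* of a method is the worst ratio between the expected index-by-index distance of two clients' prototypes and the Wasserstein distance of their feature distributions. For $\ell_1$ features, among methods that reproduce $K$ equally weighted points with error at most $\eta\le 1/64$ times the diameter, the optimal price is
$$\Theta\big(\log K\cdot\log\min\{K,1/\eta\}\big).$$
In particular, exact equipartition costs $\Theta(\log^2K)$. The upper bound is attained by Federated Seeded Equipartition Along a Tree (FedSEAT). It holds for arbitrary datasets in every dimension, and clients share only a random seed. The lower bound holds even with unlimited communication. For Euclidean features we determine the price within a factor $\log\min\{K,1/\eta\}$, which gives $\Theta(\sqrt{\log K})$ at any fixed small tolerance $\eta>0$.

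## 1 Introduction

Federated learning (McMahan et al., 2017) combines models trained on separate datasets. With labels, the $k$-th output of every local model refers to the same class. Without labels, each client finds its own groups and must decide which group receives which index. If similar clients decide differently, averaging mixes unrelated groups.

FedPAC (Anonymous) identifies two obstacles in this setting. The first is **representation collapse**, which it counters by spreading each client's samples nearly evenly over $K$ prototypes. The second is **cross-client semantic misalignment**, which it counters by broadcasting prototypes and matching the returned ones on the server. These remedies interfere. Under a balance constraint, a feature that changes prototype displaces another, which displaces a third. A small difference between two datasets can therefore change the meaning of many indices. FedPAC's analysis bounds gradient norms, and does not say how much misalignment remains or how much is unavoidable.

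We answer this question for prototype construction with fixed features. The natural unit of misalignment is the Wasserstein distance between two clients' features, since faithful prototypes cannot be much closer than the data they represent. Two clients can align their prototypes by an optimal matching. A federation needs one ordering per client that works against every other client, and pairwise optimal matchings are generally incompatible.

In summary, we make three contributions. (1) We construct FedSEAT, in which each client computes $K$ ordered prototypes on its own. They are within a factor $O(\log^2K)$ of the best balanced summary of its data, and every pair of clients is aligned within a factor $O(\log^2K)$, both in expectation. Neither factor depends on the dimension, the dataset sizes or the number of clients. (2) We prove that for $\ell_1$ features no protocol has a better alignment factor, up to a constant, and we determine the gain from relaxing equipartition at every tolerance up to $1/64$. (3) We give nearly matching bounds for Euclidean features.

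## 2 Related Work

### 2.1 Federated Unsupervised Learning

SwAV (Caron et al., 2020) prevents collapse by balanced assignment to prototypes. Orchestra (Lubana et al., 2022) and FedPAC bring this mechanism to federations, and reconcile local prototypes by clustering them on the server. Matching before averaging is also used for neurons (Wang et al., 2020). To our knowledge, no earlier method bounds the misalignment of all pairs of clients by a dimension-free polylogarithmic multiple of their heterogeneity.

### 2.2 Consistent Assignment

Point sets in dimension two or more have no continuous canonical ordering (Dym et al., 2024). We therefore seek a rule that is Lipschitz in expectation over a shared seed, in the spirit of Kumabe & Yoshida (2023).

When all distinct points are equally far apart, ordering $K$ points is memoryless worker-task assignment. The random-permutation algorithm in Berger et al. (2022) changes $O(\log K)$ assignments in expectation when one point is replaced. Kuszmaul (2023) proved a nearly logarithmic lower bound. We use that algorithm, and the accompanying device of numbering copies of a task, inside each cell of a tree. Our lower bound draws on random restrictions, as in Bourgain (2002), and on hypercontractivity, as in Kahn et al. (1988).

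### 2.3 Optimal Transport

Random partitions couple samples from many distributions at once (Kleinberg & Tardos, 2002; Charikar, 2002). Li & Anantharam (2019) study this problem systematically. They show that no finite ratio is possible for exact samples from all distributions on the plane. We require $K$ jointly balanced outputs, and allow bias on inputs that $K$ points cannot represent exactly.

An exact consistent ordering embeds the Wasserstein space of $K$-point sets into $L_1$, so Khot & Naor (2006) gives a lower bound of $\Omega(\log K)$. Embeddings and hashing for this space (Andoni et al., 2008; Jayaram et al., 2024; Gartland et al., 2026) do not produce orderings. From this literature we take two ideas: charging a cell its average distance (Chen et al., 2022), and telescoping logarithms of mass ratios (Fakcharoenphol et al., 2004). Our lower bound shows that a geometric logarithm and an assignment logarithm multiply.

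## 3 Preliminaries

Features lie in a set $X\subset\mathbb R^d$ of diameter at most $1$ in the norm $\|\cdot\|=\|\cdot\|_p$, where $p\in\{1,2\}$. A client is a finitely supported probability measure $\mu$ on $X$. We write $W$ for the 1-Wasserstein distance. Throughout, $K\ge2$. A *$K$-point distribution* has the form $\frac1K\sum_{k=1}^K\delta_{x_k}$ with $x_k\in X$, repetitions allowed.

A *rule* maps $\mu$ and a shared random seed to an ordered list $P(\mu)=(P_1(\mu),\dots,P_K(\mu))$ in $\mathbb R^d$. Let $\bar P(\mu)$ be the uniform measure on this list. Then $W(\mu,\bar P(\mu))$ is the cost of the best equipartition of the client's features among its prototypes. Let $\mathrm{OPT}_K(\mu)$ be the infimum of $W(\mu,\mu^\circ)$ over $K$-point distributions $\mu^\circ$.

**Definition 1.** A rule is *$\eta$-faithful* if $\mathbb E\,W(\mu,\bar P(\mu))\le\eta$ for every $K$-point distribution $\mu$. It is *$D$-consistent* if, for all $\mu,\mu'$,
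$$\mathbb E\,\frac1K\sum_{k=1}^K\|P_k(\mu)-P_k(\mu')\|\le D\,W(\mu,\mu').\tag{1}$$

Faithfulness is a weak way to forbid collapse. Any guarantee of the form $\alpha\,\mathrm{OPT}_K+\eta$ implies it, however large $\alpha$ is. The case $\eta=0$ is exact equipartition, while $\eta>0$ leaves room for soft assignments and relaxed marginals. With $1/0=\infty$, we put
$$h=1+\ln\min\{K,1/\eta\}.$$

## 4 Method

### 4.1 Overview

The seed defines a *hierarchy*: nested partitions of $X$ at levels $0,1,\dots,J$, with $X$ as the only cell at level $0$. Cells at different levels count as different cells. Appendix A.1 gives two data-independent constructions, the cut hierarchy and the Gaussian hierarchy.

Each cell receives numbered *seats* in proportion to its mass. A prototype index starts at the root, takes a seat of a child, and continues inside that child under the number of the seat. This renumbering is the main device. A child does not know which index occupies its seats, so a displacement in one cell starts no new displacements below it. The costs of different levels then add.

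### 4.2 Client-Side Prototype Construction

The rule has a relaxation parameter $\theta\in[0,1]$. Besides the hierarchy, the seed contains the following independent uniform variables:

- one threshold $\tau\in[1/2,1]$;
- an offset $\xi_c\in[0,1)$ for each cell $c$;
- a score in $[0,1]$ for each cell $v$, index $t\ge1$, and pair $(c,i)$ with $c$ a child of $v$ and $i\ge1$.

#### 4.2.1 Rounding Mass to Seats

Put $w=K\mu$ and $w_v=w(v)$. A cell is *open* if $w_v\ge\tau$, and *closed* otherwise. Cell $c$ has
$$s_c=\max\{\lfloor w_c+\xi_c\rfloor,\ \mathbf 1[c\text{ is open}]\}\tag{2}$$
seats, named $(c,1),\dots,(c,s_c)$. Let $U_v$ be the set of seats of the children of $v$, and let $M_v=|U_v|$.

For a probability measure $\mu$ with coordinate quantile functions $Q_i$, define the trimmed mean by
$$\bar x(\mu)_i=3\int_{1/3}^{2/3}Q_i(s)\,ds.$$
The *center* $\bar x_v$ of a cell of positive mass is the trimmed mean of $w|_v/w_v$.

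#### 4.2.2 Routing the Indices

Suppose $M_v\ge1$. The indices $t=1,\dots,M_v-\lfloor\theta M_v\rfloor$ choose in turn, each taking its highest-scoring unoccupied seat of $U_v$. Every larger index takes its highest-scoring seat of $U_v$, occupied or not. Let $\sigma_v(t)$ be the seat of $t$, and define
$$L_v(t)=\begin{cases}L_c(i)&\text{if }\sigma_v(t)=(c,i)\text{ and }c\text{ is open},\\ \bar x_v&\text{if that child is closed, or }M_v=0\text{, or }v\text{ has level }J.\end{cases}\tag{3}$$
The client outputs $P_k(\mu)=L_X(k)$ for $k=1,\dots,K$.

### 4.3 Server-Side Aggregation

Given clients $\mu_n$ with nonnegative weights $\pi_n$ summing to one, the server sets $G_k=\sum_n\pi_nP_k(\mu_n)$. It needs only a sum, so secure aggregation (Bonawitz et al., 2017) applies directly.

## 5 Consistency Analysis

We first bound the price of FedSEAT and then prove that it is optimal. All implied constants are absolute, and $c_0>0$ is a sufficiently small absolute constant. Complete proofs are in Appendix B.

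**Theorem 1** (Consistency and Local Accuracy). *Let $p\in\{1,2\}$ and $\eta\in[0,1]$. With the cut hierarchy and $\theta=c_0\eta$, FedSEAT is $\eta$-faithful and $D$-consistent with $D=O(h\log K)$. For every client $\mu$,*
$$\mathbb E\,W(\mu,\bar P(\mu))\le(1+D)\,\mathrm{OPT}_K(\mu)+\eta.\tag{4}$$

The theorem assumes no cluster structure and no separation. At $\eta=0$, it also lets clients compute $K$ prototypes in $X$ by any other method and then order them, unchanged, at price $O(\log^2K)$.

**Corollary 1** (Aggregation Without Matching). *For every finitely supported reference distribution $\mu^\star$ on $X$,*
$$\mathbb E\,\frac1K\sum_k\|G_k-P_k(\mu^\star)\|\le D\sum_n\pi_nW(\mu_n,\mu^\star).$$

Taking $\mu^\star$ to be the pooled data compares one round of averaging with running the rule centrally.

**Theorem 2** (Price of Consensus). *Let $p\in\{1,2\}$, $0\le\eta\le1/64$, $d=\lceil40\ln K\rceil$ and $X=d^{-1/p}\{0,1\}^d$. Every $\eta$-faithful rule that satisfies (1) for all $K$-point distributions has*
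$$D=\Omega\big(h\,(\log K)^{1/p}\big).$$

For $p=1$ this matches Theorem 1 throughout the stated range of $\eta$. The theorem concerns one fixed finite federation, with a client for each $K$-point distribution on $X$. The output of any protocol on this federation is a rule. Thus a server that sees all the data can improve on a shared seed by at most a constant factor in the worst case.

The two factors have separate causes. Balance forces interactions among data points at order $h$ different scales. A point taking part in such an interaction must typically do so through order $\log K$ of its coordinates.

**Theorem 3** (Euclidean Features). *Let $p=2$ and $1/K\le\eta\le1$. With the Gaussian hierarchy and $\theta=c_0\eta$, FedSEAT is $\eta$-faithful and $D$-consistent with $D=O(h^2\sqrt{\log K})$, and (4) holds.*

For $\eta\le1/64$, the Euclidean price therefore lies between $h\sqrt{\log K}$ and $\min\{h^2\sqrt{\log K},\,h\log K\}$, up to constants.

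## 6 Conclusion

Local equipartition and cross-client consistency are compatible at a polylogarithmic price. For $\ell_1$ features we have determined this price, including its dependence on the tolerance, and shown that it is attained without communication. The Euclidean problem is settled at fixed tolerance. At $\eta=0$, a gap between $\log^{3/2}K$ and $\log^2K$ remains.

# A Method Details

## A.1 Details on the Hierarchies

Put $\lambda=\ln(1+K)$.

**Cut hierarchy.** There is a measure $\nu$ on hyperplanes such that those separating $x$ from $y$ have measure $\|x-y\|$. For $p=1$, take axis-parallel hyperplanes with Lebesgue-distributed offsets. For $p=2$, take the suitably scaled isometry-invariant measure. In both cases only finite measure meets the convex hull of $X$.

Draw a Poisson process of pairs (hyperplane, time) with intensity $\nu\otimes dt$, $t>0$. Level $j$ is the partition cut out by the hyperplanes with time at most $(2^j-1)\lambda$. The depth is infinite, but any finite set is almost surely split into singletons at some level. A cell containing a single atom always outputs that atom. We may therefore take any such level as $J$ without changing the output.

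**Gaussian hierarchy.** We apply the correlated sampling of Kleinberg & Tardos (2002) to Gaussians, obtaining a hash similar to that of Andoni & Indyk (2006). Let $\varphi_x$ be the density of $\mathcal N(x,r^2I)$. Draw independent uniform points from the region under the graph of $\sup_{x\in X}\varphi_x$, which has finite volume. Hash $x$ to the first point lying under the graph of $\varphi_x$.

Two points collide with probability $(1-\mathrm{TV})/(1+\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance of their Gaussians. Pinsker's inequality and $1-\mathrm{TV}\le\int\sqrt{\varphi_x\varphi_y}$ give
$$\Pr(x,y\text{ separated})\le\frac{\|x-y\|}{r},\qquad\Pr(x,y\text{ collide})\le e^{-\|x-y\|^2/(8r^2)}.\tag{5}$$
Set $J=\lceil\log_2(1/\theta)\rceil$. Level $j\ge1$ refines level $j-1$ by two independent hashes of scale $r_j=2^{-j}/\sqrt{8\lambda}$.

## A.2 Discussion

**The model.** Both the seed and the unsquared distance are needed. Take $K=2$ and $\eta=0$, and rotate an antipodal pair on a circle through the angle $\pi$ in $n$ equal steps. The distribution returns to itself, so for almost every seed the prototypes exchange sides at some step. Each step has $W=O(1/n)$, which rules out deterministic consistent rules. The squared step lengths sum to $O(1/n)$, which rules out a version of (1) with squared costs even for randomized rules.

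**Scope.** The results concern prototypes for given features, and make no claim about training the encoder. The guarantee (1) is useful for pairs whose distance is small relative to $1/D$. Clients with very different features cannot have prototypes that are both faithful and close. We have not optimized constants or running time, and we report no experiments.

# B Proof of Theorems

## B.1 Notation and Tools

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The definitions (2) and (3) apply to any finitely supported measure $w$, and all measures below have mass at most $K$. Let $v_j(x)$ be the level-$j$ cell of $x$, and put
$$m_v(x)=\int_v\|z-x\|\,dw(z),\qquad a_j(x)=a_j(x;w)=\frac{m_{v_j(x)}(x)}{1+w_{v_j(x)}}.$$
Evaluating $L_v(t)$ produces a *walk* through positions $(v,t),(c,i),\dots$. The walk *stops* at the cell whose center is output.

Besides Chernoff bounds and Doob's $L^2$ maximal inequality, we use three standard facts.

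- **Mecke formula** (Last & Penrose, 2017). For a Poisson process $\Pi$ of intensity $\kappa$ and $f\ge0$, $\mathbb E\sum_{\zeta\in\Pi}f(\zeta,\Pi)=\int\mathbb Ef(\zeta,\Pi+\delta_\zeta)\,d\kappa(\zeta)$.
- **Hypercontractivity** (O'Donnell, 2014). For real $f$ on a uniform Boolean cube, $\sum_S3^{-|S|}\hat f(S)^2\le\|f\|_{4/3}^2$.
- **Edge isoperimetry** (O'Donnell, 2014). If $g$ is $\{0,1\}$-valued with mean $\alpha$, then $\sum_S|S|\hat g(S)^2\ge\frac\alpha2\log_2\frac1\alpha$.

## B.2 Consistency of FedSEAT

In Lemmas 3–6 the hierarchy is fixed and has finite depth $J$.

**Lemma 1** (Trimmed Means). *For all $\mu,\mu'$ and $x$,*
$$\|\bar x(\mu)-\bar x(\mu')\|\le3W(\mu,\mu'),\qquad\|\bar x(\mu)-x\|\le216\Big(\int\|z-x\|^{1/2}d\mu(z)\Big)^2.$$

*Proof.* For any coupling $(Z,Z')$, coordinate $i$ of the first difference is at most $3\int_0^1|Q_i-Q_i'|\le3\mathbb E|Z_i-Z_i'|$ in absolute value. Minkowski's inequality gives the first bound.

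For the second, let $Z\sim\mu$ and $R=36(\mathbb E\|Z-x\|^{1/2})^2$. The event $E=\{\|Z-x\|\le R\}$ has probability at least $5/6$. For $s\in[1/3,2/3]$, we have $|Z_i-x_i|\ge|Q_i(s)-x_i|$ with probability at least $1/3$. Hence $|Q_i(s)-x_i|\le6\,\mathbb E[|Z_i-x_i|\mathbf 1_E]$. Averaging over $s$ and applying Minkowski's inequality gives the bound $6R$. ∎

The next lemma adapts the argument of Berger et al. (2022, Section 2.1).

**Lemma 2** (Displaced Indices). *Run the seating of Section 4.2.2, with the same scores, on a set $U$ of $M\ge1$ seats and on $U$ with one seat added. Call an index displaced if its two seats differ. Among the indices $t\le n$, where $n\le K+2$, each seat of $U$ is taken by $O(h/M+n/M^2)$ displaced indices in expectation, in either run.*

*Proof.* While both runs choose unoccupied seats, the second has the free seats of the first and one spare. Index $t$ is displaced exactly when it prefers the spare to all the other free seats. This has probability $1/(M-t+2)$, and its first-run seat then becomes the spare. These probabilities sum to at most $\min\{1+\ln n,\ln(2/\theta)\}\lesssim h$.

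At most one index is restricted to unoccupied seats in the second run only. Each later index is displaced with probability $1/(M+1)$. The expected number of displaced indices is thus $O(h+n/M)$. The joint law of the runs is invariant under permutations of $U$, so we may divide by $M$. ∎

Let $\Lambda_u$ be the union of the closed children of $u$. At level $J$, set $\Lambda_u=u$.

**Lemma 3** (Walks Follow the Mass). *Fix $\tau$ and any $\theta\in[0,1]$. Let $w_v\ge1/4$. The walk from any position $(v,t)$ satisfies:*

*(a) it visits a given position $(u,i)$ strictly below $v$ with probability $O(1/w_v)$;*

*(b) it stops at $u$ with probability $O(w(\Lambda_u)/w_v)$;*

*(c) $\mathbb E\|L_v(t)-x\|\lesssim m_v(x)/w_v$ for every $x$.*

*Proof.* We have $M_u\ge\sum_c\lfloor w_c+\xi_c\rfloor$, with the sum over the children of $u$. Given at most two offsets, the right side is a sum of independent Bernoulli variables, some constant, with mean at least $w_u-2$. A Chernoff bound gives
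$$\mathbb E\big[(1+M_u)^{-r}\mid\text{at most two offsets}\big]\lesssim(1+w_u)^{-r},\qquad r=1,2.\tag{6}$$
Steps at different cells use independent randomness, and $\sigma_u(t)$ is uniform on $U_u$ for every $t$. By (6), a walk at $u$ takes the seat $(c,i)$ with probability
$$O\big(\Pr(s_c\ge i)/w_u\big).\tag{7}$$

We next show that $u$ is visited with probability $O(w_u/w_v)$. Consider a step from a cell $b$ to a child $c$ with $w_c\ge1$. Put $R=\sum_{c'\ne c}\lfloor w_{c'}+\xi_{c'}\rfloor$. Its mean is $\rho=w_b-w_c$, and its variance is at most $\rho$. We use the identity
$$\frac1{w_c+R}=\frac1{w_b}-\frac{R-\rho}{w_b^2}+\frac{(R-\rho)^2}{w_b^2(w_c+R)}.$$
Since $\mathbb Es_c=w_c$, concavity in $s_c$ bounds the probability of the step by
$$\mathbb E\frac{s_c}{s_c+R}\le\mathbb E\frac{w_c}{w_c+R}\le\frac{w_c}{w_b}\Big(1+\frac1{w_c}-\frac1{w_b}\Big).$$
Multiplying along the path and using $1+s\le e^s$ gives at most $e\,w_u/w_v$ when $w_u\ge1$.

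Now let $u$ be open with $w_u<1$. If $w_v<1$, the claim is trivial because $w_u\ge1/2$. Otherwise, the first cell of mass below $1$ on the path has exactly one seat, and (7) at its parent gives probability $O(1/w_v)$. Closed cells below $v$ are never visited. This proves the claim, and (7) then gives (a).

If $\Lambda_u=u$, the claim gives (b). Otherwise $M_u\ge1$, and a closed child $c$ has one seat with probability $w_c$ and none otherwise. Summing (7) over the closed children gives (b).

For (c), let $f^*(z)$ be the largest $w$-average of $\|\cdot-x\|^{1/2}$ over cells at or below $v$ that contain $z$. Lemma 1 gives $\|\bar x_u-x\|\le216f^*(z)^2$ for $z\in u$. The sets $\Lambda_u$ are disjoint as $u$ ranges over $v$ and its open descendants. By (b) and Doob's inequality,
$$\mathbb E\|L_v(t)-x\|\lesssim\frac1{w_v}\int_v(f^*)^2\,dw\le\frac{4m_v(x)}{w_v}.\qquad∎$$

**Lemma 4** (Adding Mass). *Let $w'=w+\varepsilon\delta_x$ with $0<\varepsilon\le1/4$, and mark its quantities by primes. If $v=v_i(x)$ has $w_v\ge1/4$, then*
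$$\sum_{t\le w_v+2}\mathbb E\|L'_v(t)-L_v(t)\|\lesssim\varepsilon h\sum_{j=i}^Ja_j(x;w).$$

*Proof.* Fix $\tau$, and run the walks for $w$ and $w'$ side by side. Say that they *advance together* if they take the same seat of a child that is open for $w$, and hence for $w'$. If they advance together into a cell not containing $x$, their outputs agree.

Otherwise they first fail to advance together at a position $(u,t)$ with $x\in u$, $w_u\ge1/4$ and $t\le w_u+2$. By Lemma 3(a), each position is visited in expectation by $O(1)$ of the walks under consideration. Reaching it is independent of the randomness used from then on. It therefore suffices to sum, over such cells $u=v_j(x)$, the quantity
$$B_u=\sum_{t\le w_u+2}\mathbb E\big[\|L'_u(t)-L_u(t)\|\ ;\ \text{the walks do not advance together at }u\big].$$

**Both walks stop.** Lemma 1 gives $\|\bar x'_u-\bar x_u\|\le3\varepsilon m_u(x)/w_u^2$. These indices contribute $O(\varepsilon a_j(x))$.

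**At least one walk continues.** Then $j<J$, and the child $c=v_{j+1}(x)$ has gained a seat or become open. It gains at most one seat. This event is determined by $\xi_c$ and has probability at most
$$\beta_j=\varepsilon+\mathbf 1[w_c<\tau\le w_c+\varepsilon].$$
Condition on such a $\xi_c$. We bound the distance between the outputs by the sum of their distances to $x$.

Both centers of $u$ lie within $O(a_j(x))$ of $x$, by Lemma 1. Together with Lemma 3(c), this shows that in either run a seat of a child $b$ yields an output whose expected distance to $x$ is
$$O\Big(\frac{m_b(x)}{1+w_b}+a_j(x)\Big).\tag{8}$$
This holds conditionally on the scores at $u$ and the offsets of its children. A contributing index is of one of three kinds:

1. $U_u$ is empty, and the second walk takes the new seat.
2. Both walks take $(c,1)$, and $c$ is open only for $w'$.
3. The index is displaced.

Call $(c,1)$ and the new seat, if any, *special*. By uniformity and (6), an expected $O(1)$ indices take special seats in the second run. By (8), their second outputs contribute $O(a_j(x)+a_{j+1}(x))$. Indices of the first two kinds are among them, and their first output is $\bar x_u$, which contributes $O(a_j(x))$.

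It remains to count outputs of displaced indices at seats of $U_u$. Condition also on the offset of the child that owns a given seat. By Lemma 2 and (6), this seat, if it exists, is taken by $O(h/(1+w_u))$ displaced indices in expectation. Each child $b$ has at most $1+w_b$ seats, and $\mathbb E[M_u\mid\xi_c]\le2w_u+1$. Summing (8) over seats gives a contribution of order
$$\frac h{1+w_u}\Big(\sum_bm_b(x)+(2w_u+1)a_j(x)\Big)\lesssim h\,a_j(x).$$

Thus $B_u\lesssim\varepsilon a_j(x)+\beta_j\big(h\,a_j(x)+a_{j+1}(x)\big)$, with the second term absent at level $J$. Averaging over $\tau$ gives $\mathbb E\beta_j\le3\varepsilon$. Summing over $j$ completes the proof. ∎

**Lemma 5** (Moving Mass). *Let $w$ have mass $K-\varepsilon$, where $0<\varepsilon\le1/4$. Let $P^x$ and $P^y$ be the outputs for $w+\varepsilon\delta_x$ and $w+\varepsilon\delta_y$. Let $j^*$ be the last level at which $x$ and $y$ share a cell. Then*
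$$\sum_{k=1}^K\mathbb E\|P^x_k-P^y_k\|\lesssim\varepsilon\|x-y\|\big(1+\min\{J,\ln K\}\big)+\varepsilon h\,\mathbf 1[j^*<J]\sum_{j=j^*}^J\big(a_j(x;w)+a_j(y;w)\big).$$

*Proof.* Put $u_j=v_j(x)$ and $w'=w+\varepsilon\delta_x$, and fix $\tau$. For $j<j^*$, every child of $u_j$ has the same mass in both inputs. The two walks of an index therefore agree until they leave the path $(u_j)$, stop on it, or reach $u_{j^*}$. Leaving the path gives equal outputs.

A common stop at $u_j$ costs at most $3\varepsilon\|x-y\|/w'(u_j)$, by Lemma 1. This includes stops at $u_J$ when $j^*=J$. By Lemma 3(b), the total cost of these stops is of order at most
$$\varepsilon\|x-y\|\sum_{u_j\text{ open}}\frac{w'(\Lambda_{u_j})}{w'(u_j)},$$
with openness and $\Lambda$ taken for $w'$. Each term is at most $1$. Each term except the last is at most $\ln\big(w'(u_j)/w'(u_{j+1})\big)$. The sum is therefore at most $1+\min\{J,\ln2K\}$.

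Suppose $j^*<J$. A position $(u_{j^*},t)$ can be reached only if $w(u_{j^*})\ge1/4$ and $t\le w(u_{j^*})+2$. For every $\tau$, Lemma 3(a) shows that it is reached by $O(1)$ indices in expectation, independently of the randomness used below. Compare each of the two outputs from this position with the output for $w$. Averaging over $\tau$ and applying Lemma 4 twice completes the proof. ∎

**Lemma 6** (Local Error). *If $\mu$ is a $K$-point distribution and $w=K\mu$, then*
$$\mathbb E\,W(\mu,\bar P(\mu))\lesssim\int\Big(a_J(x)+\theta\sum_{j<J}a_j(x)\Big)d\mu(x).$$

*Proof.* All masses are integers, so $s_c=w_c$ and every cell of positive mass is open. For $\theta=0$, each $\sigma_v$ maps $\{1,\dots,w_v\}$ bijectively onto $U_v$. Hence every position $(v,t)$ with $t\le w_v$ is visited by exactly one walk, and a level-$J$ cell $u$ outputs its center $w_u$ times. Lemma 1 bounds the error by $O(\int a_J\,d\mu)$.

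For general $\theta$ and the same seed, a walk follows its $\theta=0$ counterpart until it reaches a position $(v,t)$ with $w_v-\lfloor\theta w_v\rfloor<t\le w_v$. A cell $v$ has at most $\theta w_v$ such positions. From any of them, Lemma 3(c) puts both outputs at expected distance $O(m_v(x)/w_v)$ from any $x$. Averaging over $x\sim w|_v/w_v$ shows that a level-$j$ cell contributes $O(\theta\int_va_j\,dw)$ to the total distance between the two lists. Sum over cells and divide by $K$. ∎

**Lemma 7** (Geometry of Cuts). *For the cut hierarchy, every $w$ of mass at most $K$, and $x\ne y$,*
$$\sum_{j\ge0}2^j\,\mathbb Ea_j(x)\le3,\qquad\mathbb E\sum_{j\ge j^*}a_j(x)\le6\lambda\|x-y\|.$$

*Proof.* Let $V_j=1+w(v_j(x))$. For $j\ge1$ put $\Delta=2^{j-1}\lambda$ and
$$Z_j=1+\int_{v_j(x)}e^{\Delta\|z-x\|}\,dw(z).$$
A point $z\in v_{j-1}(x)$ remains with $x$ at level $j$ with probability $e^{-\Delta\|z-x\|}$. Hence $Z_j$ has mean $V_{j-1}$ given the earlier cuts. Jensen's inequality for the probability measure $(\delta_x+w|_{v_j(x)})/V_j$ gives $\Delta a_j(x)\le\ln(Z_j/V_j)$. A second application gives
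$$2^{j-1}\lambda\,\mathbb Ea_j(x)\le\mathbb E\ln V_{j-1}-\mathbb E\ln V_j.$$
The right sides sum to at most $\lambda$, and $a_0\le1$. This proves the first bound.

If $j\ge j^*$, some hyperplane $H$ with time at most $(2^{j+1}-1)\lambda$ separates $x$ from $y$. Let $w^H$ be the restriction of $w$ to the side of $H$ containing $x$. Adding $H$ to the process by time $(2^j-1)\lambda$ replaces $a_j(x;w)$ with $a_j(x;w^H)$. Adding it later has no effect on $a_j$. The Mecke formula gives
$$\mathbb E\big[a_j(x)\mathbf 1[j\ge j^*]\big]\le2^j\lambda\int_{H\text{ separates }x,y}\big(\mathbb Ea_j(x;w^H)+\mathbb Ea_j(x;w)\big)\,d\nu(H).$$
Sum over $j$, and apply the first bound to $w^H$ and to $w$. ∎

**Proof of Theorem 1 and Corollary 1.** Choose $J$ to separate all the finitely many points involved. By Lemmas 5 and 7, moving mass $\varepsilon\le1/4$ from $x$ to $y$ changes the list by an expected total distance $O(\varepsilon h\log K\,\|x-y\|)$. An optimal plan from $K\mu$ to $K\mu'$ splits into finitely many such moves. The triangle inequality gives (1) with $D=O(h\log K)$.

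For a $K$-point distribution, $a_J$ vanishes on the support. Lemmas 6 and 7 bound the expected error by $O(\theta)$, which is at most $\eta$ for small $c_0$.

For any $\mu$ and any $K$-point distribution $\mu^\circ$,
$$W(\mu,\bar P(\mu))\le W(\mu,\mu^\circ)+W(\mu^\circ,\bar P(\mu^\circ))+W(\bar P(\mu^\circ),\bar P(\mu)).$$
Taking expectations and the infimum over $\mu^\circ$ gives (4). Corollary 1 follows from (1) and convexity of the norm. ∎

## B.3 Price of Consensus

Point masses at opposite corners of $X$ give $1\le2\eta+D$. Thus $D\ge1/2$, and we may assume that $K$ exceeds a fixed constant.

Let $\mathbf x=(x_1,\dots,x_K)$ be uniform on $X^K$, and let $P_k(\mathbf x)$ be the prototypes of $\frac1K\sum_i\delta_{x_i}$. Call $\mathbf x$ *good* if its points are pairwise at distance at least $1/4$. Two random points differ in fewer than $d/4$ bits with probability at most $e^{-d/8}\le K^{-5}$. So $\mathbf x$ is good with probability at least $1-K^{-3}$.

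Add to the seed an independent uniform radius $\rho\in[1/16,1/8)$. Define $F_k(\mathbf x)=j$ if $\mathbf x$ is good and $\|P_k(\mathbf x)-x_j\|\le\rho$. Such a $j$ is unique. In all other cases set $F_k(\mathbf x)=\bot$. Each $F_k$ is *equivariant*: permuting the points permutes its value accordingly and fixes $\bot$.

Let $n_j$ count the indices $k$ with $F_k=j$. The number of points that receive no index is
$$Y=n_\bot+\sum_{j=1}^K(n_j-1)_+.$$
In a good tuple, each such point is farther than $1/16$ from every prototype. Faithfulness therefore gives
$$\mathbb EY\le16\eta K+1.\tag{9}$$

Expand the indicators $g_{kj}=\mathbf 1[F_k=j]$, for $j\in[K]\cup\{\bot\}$, in the Fourier basis of the $Kd$ bits. For a set $S$ of bits, let $S_i$ be its part in $x_i$, and let $A(S)=\{i:S_i\ne\emptyset\}$. Put
$$\omega(S)=\mathbb E_{\rm seed}\sum_{k,j}\hat g_{kj}(S)^2,\qquad T=\sum_S|S|\,\omega(S).$$
Parseval's identity gives $\sum_S\omega(S)=K$.

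**Lemma 8** (Consistency Bounds Influence). *We have $T\lesssim DKd^{1-1/p}$.*

*Proof.* Obtain $\mathbf x'$ by flipping a uniformly chosen bit, say in point $i$. By Parseval's identity, the expected number of indices with $F_k(\mathbf x)\ne F_k(\mathbf x')$ is $2T/(Kd)$.

Put $\delta=d^{-1/p}$ and $\Delta_k=\|P_k(\mathbf x)-P_k(\mathbf x')\|$. Then $\mathbb E\sum_k\Delta_k\le D\delta$. Suppose both tuples are good. If $F_k$ changes, then for some $j$ the radius $\rho$ lies between $\|P_k(\mathbf x)-x_j\|$ and $\|P_k(\mathbf x')-x'_j\|$. These distances differ by at most $\Delta_k+\delta\mathbf 1[j=i]$, and one of them is below $1/8$.

Each good tuple has at most one point at distance below $1/8$ from its $k$-th prototype. Since $i$ is independent of each tuple separately, that point is the $i$-th with probability at most $1/K$. The density of $\rho$ is $16$. Accounting also for tuples that are not good, we obtain
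$$\frac{2T}{Kd}\le32D\delta+32\delta+2K^{-2}\lesssim D\delta.\qquad∎$$

**Lemma 9** (Two Sensitive Blocks Interact). *Let $a,b$ be independent uniform blocks of bits, and let $G(a,b)$ take values among standard basis vectors. Suppose that resampling either block changes $G$ with probability at least $q$. Then the Fourier weight of $G$ on sets meeting both blocks is at least $q^2/6$.*

*Proof.* Primes denote independent copies. Put
$$Q(a,a';b,b')=G(a,b)-G(a',b)-G(a,b')+G(a',b').$$
The weight in question equals $\frac14\mathbb E\|Q\|_2^2$. The vector $Q$ has integer entries summing to zero, so this weight is at least $\frac12\Pr(Q\ne0)$.

The events $G(a,b)\ne G(a',b)$ and $G(a'',b')\ne G(a'',b'')$ are independent. Suppose both occur, and that $Q(a,a';b,b')=Q(a,a'';b',b'')=0$. Then $G(a,b')$ differs from both $G(a',b')$ and $G(a,b'')$, which forces $Q(a,a';b',b'')\ne0$. Hence $3\Pr(Q\ne0)\ge q^2$. ∎

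**Lemma 10** (Balance Forces Interaction at Every Scale). *Let $\ell_0=\min\{K^{1/4},1/(128\eta)\}$, and suppose $\ell_0\ge2$. Then*
$$\sum_S\omega(S)\min\{|A(S)|,\ell_0\}\gtrsim K\log\ell_0.$$

*Proof.* Let $m$ be a power of two in $[K/\ell_0,K]$, so that $m\ge64\eta K+4$. Choose disjoint sets $R_1,R_2\subset[K]$ of size $m/2$. Condition on the seed and on all points outside $R=R_1\cup R_2$, and write $\mathbb E_R$ for the remaining expectation. Call $k$ *decided* if $F_k$ takes some value with conditional probability above $3/4$.

Let $t_j$ count the indices decided on $j$. By equivariance, each $j\in R$ has probability at most $1/m$, so $t_j=0$. Also $t_\bot\le\frac43\mathbb E_Rn_\bot$. If $j\notin R$ and $t_j\ge2$, then
$$\mathbb E_R(n_j-1)_+\ge\tfrac34t_j-1\ge\tfrac12(t_j-1).$$
At most $K-m+2\mathbb E_RY$ indices are therefore decided. By (9), the expected number of undecided indices is at least $m/2$.

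For an undecided $k$, resampling all of $R$ changes $F_k$ with probability at least $1/4$. By equivariance, resampling $R_1$ and resampling $R_2$ change it with equal probability, which must be at least $1/8$. Lemma 9 gives the restriction of $(g_{kj})_j$ weight at least $1/384$ on sets meeting both blocks. Summing over $k$ and averaging over the conditioning yields
$$\sum_{S:\ A(S)\text{ meets }R_1\text{ and }R_2}\omega(S)\ge\frac m{768}.$$

Now choose $R_1,R_2$ uniformly, and put $\ell=K/m$. A set of size $a$ meets both with probability at most $\min\{1,a^2/\ell^2\}$. Multiplying by $\ell$ gives
$$\sum_S\omega(S)\min\{\ell,|A(S)|^2/\ell\}\ge\frac K{768}.$$
There are at least $\lfloor\log_2\ell_0\rfloor$ values of $\ell$, in geometric progression with ratio $2$ inside $[1,\ell_0]$. Over these values, $\sum_\ell\min\{\ell,a^2/\ell\}\le4\min\{a,\ell_0\}$. Summing completes the proof. ∎

**Lemma 11** (Few Points Act Through Few Bits). *Let $r=\frac18\log_3K$, and let $b(S)$ count the points $i$ with $1\le|S_i|\le r$. Then*
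$$\sum_{S:\ |A(S)|\le\sqrt K}b(S)\,\omega(S)\le K+O(K^{-1/8})\,T.$$

*Proof.* Fix the seed and $g=g_{kj}$. The point $i=j$ adds at most one to $b(S)$, so its total contribution over all $k,j$ is at most $K$.

Fix $i\ne j$, and put $m=\lfloor\sqrt K/4\rfloor$. Let $R$ consist of $i$ and $m-1$ uniformly chosen elements of $[K]\setminus\{i,j\}$. For fixed points outside $R$, define
$$f(x_i)=\mathbb E[g\mid x_i,\mathbf x_{R^c}]-\mathbb E[g\mid\mathbf x_{R^c}].$$
The function $g$ is symmetric in the points of $R$. Its $m$ components of this form are orthogonal and have equal norms, so $\|f\|_2\le m^{-1/2}$. Let $\mathbb E_i$ average over $x_i$. Since $g$ is $\{0,1\}$-valued,
$$\mathbb E\|f\|_1\le\mathbb E|g-\mathbb E_ig|=2\sum_{S:\ S_i\ne\emptyset}\hat g(S)^2.$$

By hypercontractivity and Hölder's inequality, the weight of $f$ in degrees at most $r$ is at most
$$3^r\|f\|_{4/3}^2\le K^{1/8}\|f\|_1\|f\|_2.$$
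The average of this weight over $\mathbf x_{R^c}$ is the sum of $\hat g(S)^2$ over sets with $A(S)\cap R=\{i\}$ and $|S_i|\le r$. If $i\in A(S)$ and $|A(S)|\le\sqrt K$, then $A(S)\cap R=\{i\}$ with probability at least $1-m\sqrt K/(K-2)\ge1/2$. Consequently,
$$\sum_{\substack{|A(S)|\le\sqrt K\\1\le|S_i|\le r}}\hat g(S)^2\le4K^{1/8}m^{-1/2}\sum_{S:\ S_i\ne\emptyset}\hat g(S)^2.$$
Sum over $i,j,k$, average over the seed, and use $|A(S)|\le|S|$. ∎

**Proof of Theorem 2.** For every seed and $j\in[K]$, equivariance shows that $g_{kj}$ has mean at most $1/K$. By (9), these means have expected sum at least $K/2$. Edge isoperimetry gives
$$T\ge\tfrac14K\log_2K.\tag{10}$$
If $\ell_0<2$, then $h=O(1)$, and (10) already gives $T\gtrsim Kh\log K$.

Suppose $\ell_0\ge2$, so that $\log\ell_0\gtrsim h$. If $|A(S)|>\sqrt K$, then $\ell_0\le K^{-1/4}|S|$. For the other sets, use $|A(S)|\le b(S)+|S|/r$. Lemmas 10 and 11 give
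$$Kh\lesssim K+K^{-1/8}T+T/r\lesssim T/\log K,$$
where the last step uses (10). Hence $T\gtrsim Kh\log K$ in both cases. Lemma 8 and $d=\Theta(\log K)$ now give $D\gtrsim h(\log K)^{1/p}$. ∎

## B.4 Euclidean Features

**Proof of Theorem 3.** Fix $j\ge1$, and condition on every hash except one of the two at level $j$. Put
$$Z=1+\int_{v_j(x)}e^{\|z-x\|^2/(8r_j^2)}\,dw(z).$$
By (5), its conditional mean is at most $1+K$. As in Lemma 7, Jensen's inequality gives $a_j(x)^2\le8r_j^2\ln Z$. The conditional mean of $a_j(x)$ is therefore at most $r_j\sqrt{8\lambda}=2^{-j}$. The same bound holds trivially for $j=0$.

If $j^*<J$ and $j\ge j^*$, some hash at a level $i\le j+1$ separates $x$ from $y$. The bound above holds conditionally on any single hash, because each level has two. A union bound and (5) give
$$\mathbb E\big[a_j(x)\,\mathbf 1[j^*<J,\ j\ge j^*]\big]\le2^{-j}\sum_{i\le j+1}\frac{2\|x-y\|}{r_i}\lesssim\sqrt\lambda\,\|x-y\|.$$
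The same holds for $a_j(y)$. Apply Lemma 5 along an optimal plan, as in Theorem 1. Since $J\lesssim h$, we obtain
$$D\lesssim h(J+1)\sqrt\lambda\lesssim h^2\sqrt{\log K}.$$

Lemma 6 bounds the error on $K$-point distributions by $O(2^{-J}+\theta)=O(\theta)$, which is at most $\eta$ for small $c_0$. Inequality (4) follows as before. ∎
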